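\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\def\R{\mathbb{R}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\co}{co}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title[Minimax equality and optimality conditions at infinity]{Minimax equality and exact optimality conditions at infinity for nonsmooth convex--concave programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the minimax theorem holds without compactness, coercivity or constraint qualifications for every convex--concave piecewise polynomial function. The pieces may have any shape, and the strategy sets may be any convex sets without asymptotes. As in linear programming, the only exception is the case in which the two values are $-\infty$ and $+\infty$. The condition on the sets is necessary. A second minimax theorem covers separable analytic functions. From the first theorem we obtain Karush--Kuhn--Tucker conditions at infinity that are both necessary and sufficient, an existence theorem for saddle points, and a characterization of weak Pareto values.
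\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the minimax problem
\begin{equation}\label{P}
\inf_{x\in X}\ \sup_{y\in Y}L(x,y),\tag{P}
\end{equation}
where $X\subset\R^n$ and $Y\subset\R^m$ are nonempty closed convex sets, both possibly unbounded. Here $L\colon X\times Y\to\R$ is a \emph{saddle function}: it is convex and lower semicontinuous (l.s.c.) in $x$, and concave and upper semicontinuous (u.s.c.) in $y$. We put
$$v^-:=\sup_{y\in Y}\inf_{x\in X}L(x,y)\ \le\ v^+:=\inf_{x\in X}\sup_{y\in Y}L(x,y).$$
Zero-sum games and worst-case optimization lead to problems of this form. Taking $L$ affine in $y$ gives the convex case of the minimax program
\begin{equation}\label{P0}
\inf\Big\{\max_{1\le i\le k}f_i(x)\ \Big|\ x\in\Omega,\ g_j(x)\le0,\ j=1,\dots,p\Big\}.\tag{P$_0$}
\end{equation}

Tuyen, Bae and Kim \cite{TBK} studied \eqref{P0} when a minimizing sequence escapes to infinity. Using the subdifferential at infinity of \cite{KNP}, they derived a necessary condition of Karush--Kuhn--Tucker (KKT) type. Their data may be nonconvex, but must be Lipschitz at infinity and satisfy a constraint qualification. A convex version of this subdifferential is developed in \cite{BN}.

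At a finite point, convexity makes the KKT conditions sufficient, because a KKT point is a saddle point. At infinity, the same argument only shows that a sequence of approximate KKT points has its level somewhere in $[v^-,v^+]$. An exact theory therefore depends on the following question: \emph{when is $v^-=v^+$, if both variables may escape to infinity?}

The classical minimax theorems exclude this situation. They assume that one of the sets is compact \cite{Sion}, or that common recession directions are absent in one variable \cite[\S37]{R}. Weaker recession conditions are given in \cite{Aus,BT}, general criteria in terms of special recession directions in \cite{BM}, and criteria for bilinear functions in \cite{GFR}. To our knowledge, the structural results that need no such condition are of two kinds. The first concerns piecewise linear--quadratic problems \cite[11.42--11.43]{RW}, in which finite values are attained. The second concerns Lagrangians of faithfully convex, weakly analytic or separable programs \cite{R71,Tseng}, which are affine in $y$.

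For pure minimization more is known. A convex polynomial attains a finite infimum under convex polynomial constraints \cite{BK}, and more generally on any convex set without asymptotes \cite{MNS}. See \cite{Li} for convex polynomials on polyhedral pieces, and \cite{DS,SSW} for recent developments.

Our main result, Theorem \ref{main}, is the following. Suppose that $X$ and $Y$ have no asymptotes; for instance, they may be polyhedra or be defined by convex polynomial inequalities. Suppose also that at each point $L$ agrees with one of finitely many polynomials. Then
$$v^-=v^+\qquad\text{unless}\qquad(v^-,v^+)=(-\infty,+\infty).$$
This covers every saddle function built from polynomials by sums, products, maxima and minima. The individual polynomials need not be convex--concave, and the pieces need not be polyhedral. The statement appears to be new even for a single polynomial on a product of polyhedra. Unlike the linear--quadratic case, the value may be reached only at infinity. Theorem \ref{analytic} gives a companion result for separable analytic functions.

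Section \ref{S2} recalls some convex analysis and studies convex piecewise polynomial functions at infinity. Section \ref{S3} proves the minimax theorems and shows that the main hypotheses cannot be dropped. Section \ref{S4} contains the optimality conditions and the existence theorem. Section \ref{S5} treats vector optimization and answers the closedness question of \cite{TBK}. Section \ref{S6} concludes.

\section{Preliminaries}\label{S2}

We write $\mathbb B_k$ for the closed ball of radius $k$ about the origin, and $\pi_d$ for the orthogonal projection onto $d^\perp$. The symbols $\cl$, $\ri$, $\aff$ and $\co$ denote closure, relative interior, affine hull and convex hull. A convex function given on a set is extended by $+\infty$ outside it.

\subsection{Recession directions and saddle functions}

Let $h\colon X\to\R$ be convex and l.s.c.\ on a nonempty closed convex set. A vector $d\ne0$ is a \emph{recession direction} of $h$ if, for every $x\in X$, the half-line $x+\R_+d$ lies in $X$ and $h$ is nonincreasing along it. We use three facts from \cite[Theorems 8.2--8.6]{R}.
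\begin{enumerate}[(R1)]
\item The slope $h^\infty(d):=\lim_{t\to\infty}h(x+td)/t$ does not depend on $x\in X$.
\item If $h$ is bounded above on one half-line in $X$ with direction $d$, then $d$ is a recession direction of $h$.
\item An unbounded closed convex set has a nonzero recession cone. Hence, if a decreasing sequence of nonempty closed convex sets has empty intersection, their recession cones share a unit vector.
\end{enumerate}

Sion's theorem \cite{Sion} gives $v^-=v^+$ when $X$ or $Y$ is compact. The next lemma is a standard consequence; compare \cite[Theorem 37.3]{R}.

\begin{lemma}\label{classical}
Let $L$ be a saddle function on $X\times Y$, and suppose that the functions $L(\cdot,y)$, $y\in Y$, have no common recession direction. Then $v^-=v^+$. If also $v^+<+\infty$, the solution set of \eqref{P} is nonempty and compact.
\end{lemma}

\begin{proof}
Suppose that $v^-<\alpha<v^+$. By Sion's theorem on $X\times(Y\cap\mathbb B_k)$, the closed convex sets
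$$\{x\in X\mid L(x,y)\le\alpha\ \text{ for all }y\in Y\cap\mathbb B_k\}$$
are nonempty. They decrease and have empty intersection. Then (R3) and (R2) give a common recession direction, a contradiction. By the same two facts, the l.s.c.\ convex function $\sup_{y}L(\cdot,y)$ has bounded sublevel sets. This gives the second assertion.
\end{proof}

Throughout, ``by symmetry'' refers to replacing $(X,Y,L)$ by $(Y,X,-L)$.

\subsection{Convex sets without asymptotes}

\begin{definition}[see \cite{Klee,MNS}]
A convex set $X$ has \emph{no asymptotes} if $T(X)$ is closed for every linear map $T$.
\end{definition}

Equivalently, $X$ meets every affine manifold at distance zero from it \cite[Theorem 1]{MNS}. Polyhedra, compact convex sets and their sums are examples. The class is clearly stable under linear images. It is also stable under intersection with an affine manifold $M=\{x\mid Ax=a\}$, because
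$$T(X\cap M)=\{w\mid (w,a)\in(T,A)(X)\}.$$

\subsection{Piecewise polynomial functions at infinity}

\begin{definition}
A function $h\colon D\to\R$, where $D\subset\R^n$, is \emph{piecewise polynomial} if there are polynomials $p_1,\dots,p_r$ such that $h(z)\in\{p_1(z),\dots,p_r(z)\}$ for every $z\in D$. We then call $h$ a \emph{selection} of $p_1,\dots,p_r$.
\end{definition}

\begin{lemma}\label{onevar}
Let $h$ be a l.s.c.\ convex selection, on a closed interval, of $r$ univariate polynomials of degree at most $q$. Then the interval splits into at most $N:=1+qr^2$ closed subintervals, on each of which $h$ is one of these polynomials. If the interval is $[0,\infty)$ and $h$ is nonincreasing, then $h$ is eventually affine.
\end{lemma}

\begin{proof}
The function $h$ is continuous. Remove the roots of all nonzero differences $p_i-p_j$. On each remaining interval, the sets $\{h=p_i\}$ are relatively closed and pairwise equal or disjoint, so one of them is the whole interval. Finally, a polynomial that is convex and nonincreasing on a half-line $[T,\infty)$ is affine.
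\end{proof}

A decreasing limit of convex functions can jump at the boundary of its domain. An example is $e^{-\sqrt{ut}}$ on $0\le u\le 1$, as $t\to\infty$. The next lemma rules this out for piecewise polynomial functions.

\begin{lemma}\label{strip}
Let $h(u,t)$ be l.s.c., convex and piecewise polynomial on $[0,1]\times[0,\infty)$, and nonincreasing in $t$. Then there are $\sigma\in\R$ and $T\ge0$ such that
$$h(u,t)\ge h(0,t)+\sigma u\qquad\text{for all }u\in[0,1],\ t>T.$$
\end{lemma}

\begin{proof}
Let $h$ be a selection of distinct polynomials $p_i$. For $i\ne j$, write $p_i-p_j=u^{k_{ij}}q_{ij}(u,t)$ with $q_{ij}(0,\cdot)\not\equiv0$. Choose $T\ge0$ larger than all real roots of all the $q_{ij}(0,\cdot)$.

For $t_0>T$, the $p_i$ take distinct values at every point of a small open half-disc $\{u>0,\ u^2+(t-t_0)^2<\rho^2\}$. As $h$ is continuous there, it coincides with exactly one $p_i$ on this half-disc. The index is locally constant in $t_0$, so one polynomial $p$ serves for all $t_0>T$. Each $h(\cdot,t)$ is continuous, and hence $h(0,t)=p(0,t)$ for $t>T$.

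The Hessian of $p$ is positive semidefinite on the half-discs, and therefore at the points $(0,t)$, $t>T$. Since $p(0,\cdot)$ is convex and nonincreasing on $(T,\infty)$, it is affine. Thus $p_{tt}(0,t)=0$, and semidefiniteness forces $p_{ut}(0,t)=0$. So $p_u(0,t)$ is a constant $\sigma$. This constant is the right derivative at $0$ of the convex function $h(\cdot,t)$, and the inequality follows.
\end{proof}

\begin{proposition}\label{limit}
Let $X$ be a nonempty convex set without asymptotes, and let $h\colon X\to\R$ be a l.s.c.\ convex selection of $p_1,\dots,p_r$. Let $d$ be a recession direction of $h$, and suppose that $h$ is bounded below on one half-line $x+\R_+d$ with $x\in X$. Then $h$ is eventually constant on every such half-line, and the formula
$$h^d(\pi_dx):=\lim_{t\to\infty}h(x+td)=\min\{h(x')\mid x'\in X,\ \pi_dx'=\pi_dx\}$$
defines a l.s.c.\ convex selection of $p_1,\dots,p_r$ on $\pi_d(X)$.
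\end{proposition}

\begin{proof}
By Lemma \ref{onevar}, $h$ is eventually affine on each of these half-lines. By (R1), all the final slopes are zero. For $x\in X$, some $p_i$ agrees with $h$ at $x+td$ for all large $t$. This $p_i$ is constant on the line $x+\R d$, so $h^d(\pi_dx)=p_i(\pi_dx)$. The function $h^d$ is convex, being a marginal function of $h$.

It remains to prove lower semicontinuity. Let $w=\pi_dx$ and $w_1=\pi_dx_1$, where $x,x_1\in X$ and $w_1\in\ri\pi_d(X)$. Apply Lemma \ref{strip} to $h(x+u(x_1-x)+td)$ and let $t\to\infty$. We obtain
$$h^d(w+u(w_1-w))\ge h^d(w)+\sigma u.$$
As $u\downarrow0$, the left side tends to the value at $w$ of the l.s.c.\ hull of $h^d$ \cite[Theorem 7.5]{R}. Hence $h^d$ equals its l.s.c.\ hull on the closed set $\pi_d(X)$.
\end{proof}

We can now extend the attainment theorems of \cite{BK,MNS}, using their induction on the dimension.

\begin{theorem}\label{FW}
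Let $X$ be a nonempty convex set without asymptotes, and let $h\colon X\to\R$ be l.s.c., convex and piecewise polynomial.
\begin{enumerate}[\rm(i)]
\item If $h$ is bounded below, it attains its infimum.
\item Every set $\{x\in X\mid h(x)\le\alpha\}$ has no asymptotes.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $h$ has no recession direction, its sublevel sets are compact. If $d$ is a recession direction, then $\dim\pi_d(X)=\dim X-1$. By induction and Proposition \ref{limit}, $h^d$ attains its infimum, and hence so does $h$.

(ii) Let $T$ be linear and let $w\in\cl T(\{h\le\alpha\})$. The function $\max\{h(x)-\alpha,0\}+\|Tx-w\|^2$ has infimum $0$ on $X$. By (i) it has a zero, so $w\in T(\{h\le\alpha\})$.
\end{proof}

\section{Minimax theorems without compactness}\label{S3}

We say that $(X,Y,L)$ satisfies \emph{condition} (A) if $X$ and $Y$ are nonempty convex sets without asymptotes and $L$ is a piecewise polynomial saddle function on $X\times Y$.

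\subsection{Limit problems}

Let (A) hold, and let $e$ be a common recession direction of the functions $-L(x,\cdot)$, $x\in X$. Put
\begin{align*}
X^e&:=\Big\{x\in X\ \Big|\ \sup_{s\ge0}L(x,y+se)<+\infty\Big\},\\
L^e(x,\pi_ey)&:=\sup_{s\ge0}L(x,y+se)\qquad(x\in X^e,\ y\in Y).
\end{align*}
By Proposition \ref{limit}, the set $X^e$ does not depend on $y\in Y$, and $L^e$ is well defined. If $X^e\neq\emptyset$, we call $(X^e,\pi_e(Y),L^e)$ the \emph{limit problem along $e$}. By symmetry, a common recession direction $d$ of the functions $L(\cdot,y)$ gives a limit problem $(\pi_d(X),Y^d,L^d)$, provided that $Y^d\ne\emptyset$.

\begin{proposition}\label{reduction}
Each limit problem satisfies {\rm(A)}, and the sum of the dimensions of its two sets is less than $\dim X+\dim Y$. The limit problem along $e$ has upper value $v^+$. The limit problem along $d$ has lower value $v^-$.
\end{proposition}

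\begin{proof}
By symmetry we treat only $e$. We have $\dim\pi_e(Y)=\dim Y-1$. The upper value is unchanged because $\sup_yL(x,y)=+\infty$ for $x\notin X^e$.

Let $L$ be a selection of $p_1,\dots,p_r$. By Proposition \ref{limit}, $L^e$ is a selection of the same polynomials, and it is concave and u.s.c.\ in its second variable. In its first variable it is a supremum of l.s.c.\ convex functions. It remains to show that $X^e$ is convex and has no asymptotes.

Fix $y\in Y$. The function $\psi(x):=\sup_{s\ge0}L(x,y+se)$ is convex and l.s.c., and its domain is $X^e$. On $X^e$ it is a selection of the $p_i(\cdot,y)$, so it is bounded on bounded subsets of $X^e$. Therefore $X^e$ is convex and closed.

Let $F:=X\cap\aff X^e$, a set without asymptotes. For $x\in F$, let $b(x)\ge0$ be the final slope of the eventually affine function $s\mapsto L(x,y+se)$. Then $X^e=\{x\in F\mid b(x)=0\}$. The function $b=\lim_{s\to\infty} L(\cdot,y+se)/s$ is convex, and it is a selection of the polynomials $p_i(\cdot,y+e)-p_i(\cdot,y)$.

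Let $\bar b$ be the l.s.c.\ hull of $b$. Then $0\le\bar b\le b$ on $F$, and $\bar b=b$ on $\ri F$. Each value $\bar b(x)$ is a limit of values $b(x_k)$ with $x_k\to x$, so $\bar b$ is a selection of the same polynomials.

Suppose that $\bar b(x)=0$, and take $z\in\ri X^e\subset\ri F$. On the segment $(x,z]$ we have $b=\bar b=0$. Hence $x\in\cl X^e=X^e$. Thus $X^e=\{x\in F\mid\bar b(x)\le0\}$, and this set has no asymptotes by Theorem \ref{FW}(ii).
\end{proof}

\subsection{Piecewise polynomial saddle functions}

The next lemma allows us to interchange a limit along $d$ and a limit along $e$.

\begin{lemma}\label{double}
Let $h(t,s)$ be a piecewise polynomial saddle function on $[0,\infty)^2$, nonincreasing in $t$ and nondecreasing in $s$. Put
$$A:=\inf_t\sup_sh(t,s),\qquad B:=\sup_s\inf_th(t,s).$$
If $A<+\infty$ or $B>-\infty$, then $A=B$.
\end{lemma}

\begin{proof}
By symmetry assume that $A<+\infty$, and suppose that $B<\alpha<\beta<A$. Fix $t_0$ with $C:=\sup_sh(t_0,s)<+\infty$. For large $s$ we have $h(t_0,s)>\beta$ and $\inf_th(t,s)<\alpha$. So there are $t_0<t_1(s)<t_2(s)$ with
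$$h(t_1(s),s)=\beta,\qquad h(t_2(s),s)=\alpha.$$
For each fixed $t$ we have $h(t,s)>\beta$ when $s$ is large. Hence $t_1(s)\to\infty$. By convexity and monotonicity, $h(\cdot,s)$ is Lipschitz on $[t_1(s),\infty)$ with constant
$$\varepsilon(s):=\frac{C-\beta}{t_1(s)-t_0}\longrightarrow0.$$

By Lemma \ref{onevar}, $[t_1(s),t_2(s)]$ splits into at most $N$ intervals on which $h(\cdot,s)$ is one of the $p_i(\cdot,s)$, with $N$ independent of $s$. On one of them $h(\cdot,s)$ drops by at least $(\beta-\alpha)/N$. That interval has length at least $(\beta-\alpha)/(N\varepsilon(s))$.

We thus find one polynomial $p(t,s)$, numbers $s_k\to\infty$ and intervals of lengths $\ell_k\to\infty$ on which $p(\cdot,s_k)$ is nonconstant and takes values in $[\alpha,\beta]$. Write $p=\sum_{j=0}^qc_j(s)t^j$ with $c_q\not\equiv0$. Then $q\ge1$. The $q$th finite difference with step $\ell_k/q$ gives
$$q!\,|c_q(s_k)|\,(\ell_k/q)^q\le2^q\max\{|\alpha|,|\beta|\}.$$
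So $c_q(s_k)\to0$ while $s_k\to\infty$. This is impossible for a nonzero polynomial.
\end{proof}

\begin{theorem}\label{main}
If $(X,Y,L)$ satisfies {\rm(A)}, then either
$$\sup_{y\in Y}\inf_{x\in X}L(x,y)=\inf_{x\in X}\sup_{y\in Y}L(x,y),$$
or the left side is $-\infty$ and the right side is $+\infty$.
\end{theorem}

\begin{proof}
By symmetry it suffices to exclude $v^-<v^+<+\infty$. Among the triples satisfying (A) and these inequalities, take one with $\dim X+\dim Y$ minimal. Fix $\beta\in(v^-,v^+)$ and a point $x_0\in X$ with $\sup_yL(x_0,y)<+\infty$.

\emph{Step 1: reduction of $Y$ to a half-line.} By Lemma \ref{classical} and symmetry, the functions $-L(x,\cdot)$ have a common recession direction $e$. In particular $\dim Y\ge1$. Since $x_0\in X^e$, the limit problem along $e$ exists. By Proposition \ref{reduction} and minimality, both of its values equal $v^+$. So there is $y_0\in Y$ with $L^e(\cdot,\pi_ey_0)\ge\beta$ on $X^e$.

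Put $K(x,s):=L(x,y_0+se)$. Then $(X,[0,\infty),K)$ satisfies (A), and $K$ is nondecreasing in $s$. Since $\sup_sK(x,s)=+\infty$ for $x\notin X^e$, we have
\begin{equation}\label{gap}
\sup_{s\ge0}\inf_{x\in X}K(x,s)\le v^-<\beta\le\inf_{x\in X}\sup_{s\ge0}K(x,s)<+\infty.
\end{equation}

\emph{Step 2: reduction of the dimension of $X$.} By \eqref{gap} and Lemma \ref{classical}, the functions $K(\cdot,s)$ have a common recession direction $d$. For $x\in X$, let $A_x$ and $B_x$ be the numbers of Lemma \ref{double} for $h(t,s)=K(x+td,s)$.

We have $\beta\le A_{x_0}<+\infty$, so $B_{x_0}=A_{x_0}$ is finite. Hence there is $s_0$ such that $K(\cdot,s)$ is bounded below on $x_0+\R_+d$ for all $s\ge s_0$. By Proposition \ref{limit}, the function
$$K^d(\pi_dx,s):=\inf_{t\ge0}K(x+td,s)$$
is finite and piecewise polynomial on $\pi_d(X)\times[s_0,\infty)$, and it is convex and l.s.c.\ in its first variable. In $s$ it is an infimum of u.s.c.\ concave functions. So $(\pi_d(X),[s_0,\infty),K^d)$ satisfies (A). Its lower value is at most $v^-$.

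For every $x\in X$ we now have $B_x=\sup_{s\ge s_0}K^d(\pi_dx,s)>-\infty$. A second use of Lemma \ref{double} gives $B_x=A_x$. The upper value of the new triple is therefore
$$\inf_{x\in X}B_x=\inf_{x\in X}A_x=\inf_{x\in X}\sup_{s\ge0}K(x,s)\in[\beta,+\infty).$$
The dimensions of its two sets add up to $\dim X<\dim X+\dim Y$. This contradicts minimality.
\end{proof}

\begin{corollary}
In \eqref{P0}, let $\Omega$ be convex without asymptotes, and let the $f_i$ and $g_j$ be l.s.c., convex and piecewise polynomial on $\Omega$. If \eqref{P0} is feasible, its value equals
$$\sup\Big\{\inf_{x\in\Omega}\Big(\sum_i\alpha_if_i(x)+\sum_j\beta_jg_j(x)\Big)\ \Big|\ \alpha\ge0,\ \sum_i\alpha_i=1,\ \beta\ge0\Big\}.$$
If this value is finite, then \eqref{P0} has a solution.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} to the Lagrangian. The feasible set has no asymptotes by Theorem \ref{FW}(ii), so Theorem \ref{FW}(i) gives a solution.
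\end{proof}

The following examples show the role of each hypothesis of Theorem \ref{main}.

\begin{example}
(a) The exceptional case occurs for $L=y-x$ on $\R\times\R$.

(b) Let $X$ be \emph{any} closed convex set with an asymptote. Choose a linear map $T\colon\R^n\to\R^m$ and $w\in\cl T(X)\setminus T(X)$. For $L=\langle y,Tx-w\rangle$ on $X\times\R^m$ we get $v^-=0$ and $v^+=+\infty$. So the sets without asymptotes are exactly the closed convex sets for which the theorem holds.

(c) Rational functions cannot be allowed. The saddle function $L=y/(x+y)$ on $[1,\infty)^2$ has $v^-=0$ and $v^+=1$.

(d) Convexity cannot be weakened to quasiconvexity, although this is possible both in Sion's theorem and in \cite[Theorem 1]{MNS}. Let $X=Y=[0,1]\times[0,\infty)$ and
$$L(x,y)=x_1^3y_1y_2-y_1^3x_1x_2+y_1-x_1=-L(y,x).$$
Then $\sup_yL(x,y)$ is $+\infty$ if $x_1>0$, and is $1$ if $x_1=0$. So $v^+=1$ and $v^-=-1$.

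To see that $L$ is quasiconvex in $x$, write $L-y_1=au^3-\tau u$, where $a=y_1y_2\ge0$, $u=x_1$ and $\tau=1+y_1^3x_2$. Consider the set $\{au^3-\tau u\le\gamma\}$ in the quadrant $u,\tau\ge0$, and put $\omega(u):=au^2-\gamma/u$. For $\gamma<0$, this set is the epigraph of the convex function $\omega$. For $\gamma\ge0$, it is the epigraph of $\max\{\omega,0\}$, extended by $0$ at $u=0$. That function is convex, because $\omega$ is nondecreasing and $\omega''=2\omega/u^2$. Quasiconcavity in $y$ follows from antisymmetry.
\end{example}

\subsection{Separable analytic saddle functions}

The second theorem allows exponential and logistic terms. It concerns payoffs of finite rank, the separable games of \cite{DKS}, and is a two-sided counterpart of Rockafellar's theorem on Lagrangians \cite{R71}. The passage to a zero set in its proof follows the idea of \cite{R71} and of facial reduction \cite{BW}.

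\begin{theorem}\label{analytic}
Let $X$ and $Y$ be nonempty convex sets without asymptotes, and let $L(x,y)=\sum_{i=1}^ra_i(x)c_i(y)$ with $a_i$ and $c_i$ real analytic on $\R^n$ and $\R^m$. Assume that $L(\cdot,y)$ is convex on $\R^n$ for each $y\in Y$, and that $L(x,\cdot)$ is concave on $\R^m$ for each $x\in X$. If $v^->-\infty$ and $v^+<+\infty$, then $v^-=v^+$.
\end{theorem}

\begin{proof}
We use induction on $\dim X+\dim Y$. After restricting to the affine hulls and taking $r$ minimal, we may assume that $\aff X=\R^n$, that $\aff Y=\R^m$, and that the families $(a_i)$ and $(c_i)$ are each linearly independent. Write $L=\langle a(x),c(y)\rangle$, and put $P:=\cl\co a(X)$ and $Q:=\cl\co c(Y)$.

\emph{Claim: for each $\alpha<v^+$ there is $q\in Q$ with $\langle a(\cdot),q\rangle\ge\alpha$ on $X$.}

Granting the claim, symmetry gives for each $\beta>v^-$ a point $p\in P$ with $\langle p,c(\cdot)\rangle\le\beta$ on $Y$. Then $\alpha\le\langle p,q\rangle\le\beta$, and the theorem follows.

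To prove the claim, use Sion's theorem to find, for large $k$, points $y_k\in Y$ with $L(\cdot,y_k)\ge\alpha$ on $X\cap\mathbb B_k$. If $c(y_k)$ has a cluster point, take it as $q$. Otherwise we may assume that $\|c(y_k)\|\to\infty$ and $c(y_k)/\|c(y_k)\|\to q_\infty$. The unit vector $q_\infty$ lies in the recession cone of $Q$.

The function $b:=\langle a(\cdot),q_\infty\rangle$ is convex, analytic and not identically zero. It is nonnegative on $X$, and it vanishes at each $x\in X$ with $\sup_yL(x,y)<+\infty$. So $X':=\{x\in X\mid b(x)=0\}$ is nonempty and convex. By analyticity, $b$ vanishes on $M:=\aff X'$. Thus $M\ne\R^n$ and $X'=X\cap M$.

The problem on $X'\times Y$ has upper value $v^+$ and lower value at least $v^-$. By induction there is $y\in Y$ with $\gamma:=\inf_{X'}L(\cdot,y)>\alpha$. By Fenchel duality \cite[Theorem 31.1]{R}, there is an affine function $\lambda\le L(\cdot,y)$ with $\lambda\ge\gamma$ on $X'$. It suffices to find $s\ge0$ with $\lambda+sb\ge\alpha$ on $X$, since we can then take $q=c(y)+sq_\infty$.

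Let $\pi$ be the orthogonal projection whose kernel is parallel to $M$. By (R2), $b=b\circ\pi$. The only zero of $b$ on $\pi(X)$ is the point $w_0=\pi(M)$. The convex set $W:=\{(\pi x,\lambda(x))\mid x\in X\}$ is closed, because $X$ has no asymptotes. The closed convex sets
$$W_s:=\{(w,\tau)\in W\mid\tau+sb(w)\le\alpha\},\qquad s=0,1,2,\dots,$$
decrease and have empty intersection.

Suppose that all of them are nonempty. By (R3), their recession cones share a unit vector $(d,\theta)$. Then $\theta\le0$, and $\theta+sb^\infty(d)\le0$ for all $s\ge1$. So $b^\infty(d)\le0$. Hence $b$ vanishes on $w_0+\R_+d\subset\pi(X)$, which forces $d=0$. But then $\theta<0$, so $\lambda$ is unbounded below on $X'$, a contradiction. Thus some $W_s$ is empty, and the claim is proved.
\end{proof}

Here both values must be finite: $L=ye^x$ on $\R\times[0,\infty)$ has $v^-=0$ and $v^+=+\infty$.

\section{Optimality conditions at infinity}\label{S4}

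For $z=(x,y)\in X\times Y$, define the KKT residual
$$\nu(z):=\inf\big\{\|(u,w)\|\ \big|\ u\in\partial[L(\cdot,y)](x),\ w\in\partial[-L(x,\cdot)](y)\big\}.$$
These are the convex subdifferentials of the functions extended by $+\infty$ outside $X$ and $Y$, so they account for the normal cones. A \emph{KKT point} is a point with $\nu(z)=0$, that is, a saddle point.

\begin{definition}
A \emph{KKT sequence at level} $v\in\R$ is a sequence $z_k\in X\times Y$ such that
$$L(z_k)\to v\qquad\text{and}\qquad(1+\|z_k\|)\,\nu(z_k)\to0.$$
An \emph{iterated limit problem} is a problem obtained from $(X,Y,L)$ by passing to a limit problem finitely many times, possibly zero.
\end{definition}

The weight $1+\|z_k\|$ is that of the Cerami condition; see \cite{KPT} for its use in vector optimization. By Proposition \ref{reduction}, an iterated limit problem involves at most $\dim X+\dim Y$ passages.

\begin{theorem}\label{KKT}
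Let $(X,Y,L)$ satisfy {\rm(A)}. For $v\in\R$, the following are equivalent.
\begin{enumerate}[\rm(i)]
\item $v=v^+$.
\item $v=v^-$.
\item Some iterated limit problem has a KKT point at which its saddle function equals $v$.
\item $v^+<+\infty$, and there is a KKT sequence at level $v$.
\end{enumerate}
If $L$ has no saddle point, every KKT sequence tends to infinity.
\end{theorem}

\begin{proof}
The equivalence of (i) and (ii) follows from Theorem \ref{main}.

(i)$\Leftrightarrow$(iii). By Proposition \ref{reduction} and Theorem \ref{main}, a problem has both values equal to $v$ if and only if any given limit problem of it does. This proves (iii)$\Rightarrow$(i).

Conversely, assume (i). As long as there is a common recession direction in either variable, pass to the corresponding limit problem. It exists because both values are finite. The process ends at a problem with no such direction. By Lemma \ref{classical} and symmetry, both of its values are attained, so it has a saddle point with value $v$.

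(iv)$\Rightarrow$(i). Let $z_k=(x_k,y_k)$ be a KKT sequence. The subgradient inequalities give, for all $x\in X$ and $y\in Y$,
\begin{equation}\label{sub}
\liminf_{k\to\infty}L(x,y_k)\ge v\ge\limsup_{k\to\infty}L(x_k,y).
\end{equation}
Hence $v^-\le v\le v^+$, and Theorem \ref{main} gives equality. By \eqref{sub} and semicontinuity, any cluster point of $z_k$ is a saddle point. This proves the last assertion.

(i)$\Rightarrow$(iv). Let $\varepsilon>0$. By (i) and (ii), there is $z_0=(x_0,y_0)$ with $L(x_0,\cdot)\le v+\varepsilon$ on $Y$ and $L(\cdot,y_0)\ge v-\varepsilon$ on $X$. For $\rho>0$, put
$$L_\rho(x,y):=L(x,y)+\tfrac\rho2\|x-x_0\|^2-\tfrac\rho2\|y-y_0\|^2.$$
Both values of $L_\rho$ lie in $[v-\varepsilon,v+\varepsilon]$, and there are no recession directions in either variable. By Lemma \ref{classical}, $L_\rho$ has a saddle point $z=(x,y)$. Comparing $L_\rho(z)$ with $L_\rho(x,y_0)$ and $L_\rho(x_0,y)$ gives
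$$v-\varepsilon+\tfrac\rho2\|x-x_0\|^2\le L_\rho(z)\le v+\varepsilon-\tfrac\rho2\|y-y_0\|^2.$$
It follows that $|L(z)-v|\le\varepsilon$ and $\rho\|z-z_0\|^2\le4\varepsilon$. Fermat's rule gives $\nu(z)\le\rho\|z-z_0\|$. Therefore
$$(1+\|z\|)\,\nu(z)\le2(1+\|z_0\|)\sqrt{\varepsilon\rho}+4\varepsilon\le5\varepsilon$$
when $\rho$ is small. Letting $\varepsilon\to0$ produces a KKT sequence.
\end{proof}

\begin{remark}
The proof of (i)$\Leftrightarrow$(iv) uses only the minimax equality. So this equivalence also holds under the hypotheses of Theorem \ref{analytic}.
\end{remark}

\begin{example}
The weight cannot be omitted. Let $L=2x_1y-x_2y^2$ on $(\R\times\R_+)\times\R$. The origin is a saddle point, so $v^-=v^+=0$. At $x=(k,k^2)$ and $y=1/k$ we have $L=1$, while $\nabla L=(2/k,-1/k^2,0)\to0$. Thus unweighted limits of subgradients, such as those used in \cite{KNP,TBK}, cannot identify the optimal value.
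\end{example}

\begin{example}\label{unattained}
On $\R\times\R$, let
$$L(x,y)=y+\tfrac14x^2-\max\{y^2+\tfrac12x,0\}^2=y+\max_{\zeta\ge y^2}(-x\zeta-\zeta^2).$$
The second formula shows that $L$ is a saddle function and is nonincreasing in $x$. For $x\ge0$ we have $L=y-xy^2-y^4$. The limit problem along $d=1$ has $Y^d=\{0\}$ and consists of a single point with value $0$. By Theorem \ref{KKT}, $v^-=v^+=0$. However, $\sup_yL(x,y)>0$ for every $x$, so \eqref{P} has no solution.
\end{example}

For a single polynomial that is convex--concave on the whole space, this cannot happen over polyhedra.

\begin{theorem}\label{saddle}
Let $X$ and $Y$ be nonempty polyhedra, and let $L$ be a polynomial that is convex--concave on $\R^n\times\R^m$. Then $L$ has a saddle point on $X\times Y$ if and only if one of $v^-$, $v^+$ is finite.
\end{theorem}

\begin{proof}
Necessity is clear. Conversely, Theorem \ref{main} gives $v^-=v^+=:v\in\R$. By symmetry it suffices to show that \eqref{P} has a solution. We use induction on $\dim X$, and we may assume that $\aff X=\R^n$ and $\aff Y=\R^m$. By Lemma \ref{classical}, we may also assume that the functions $L(\cdot,y)$ on $X$, $y\in Y$, have a common recession direction $d$.

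The polynomial $t\mapsto L(x+td,y)$ is affine for $(x,y)\in X\times Y$, and hence for all $(x,y)$. By (R1),
$$L(x+td,y)=L(x,y)+t\,c(y)\qquad(x\in\R^n,\ y\in\R^m,\ t\in\R)$$
for some function $c$, with $c\le0$ on $Y$. Dividing by $t$ and letting $t\to+\infty$ and $t\to-\infty$ shows that $c$ is both concave and convex. So $c$ is affine.

The limit problem along $d$ therefore consists of the polyhedra $\pi_d(X)$ and $Y^d=\{y\in Y\mid c(y)\ge0\}$, with the same polynomial $L$. Its value is $v$. By induction there is $x\in X$ with $L(x,\cdot)\le v$ on $Y^d$.

A concave program with finite value, an everywhere finite objective and affine constraints has Lagrange multipliers \cite[Theorem 28.2]{R}. So there is $t\ge0$ with $L(x,y)+t\,c(y)\le v$ for all $y\in Y$. This says that $x+td$ solves \eqref{P}.
\end{proof}

\section{Applications to vector optimization problems}\label{S5}

Consider the problem
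\begin{equation}\label{VP}
\mathrm{Min}_{\R^k_+}\{f(x)\mid x\in X\},\tag{VP}
\end{equation}
where $f=(f_1,\dots,f_k)\colon X\to\R^k$. As in \cite{KPT,TBK}, a point $\eta\in\cl f(X)$ is a \emph{weak Pareto value} if no $x\in X$ satisfies $f_i(x)<\eta_i$ for all $i$. A necessary condition for such values is given in \cite[Theorem 4.1]{TBK}. For convex worst-case objectives we obtain an exact one.

\begin{theorem}
Let $f_i(x)=\sup_{y_i\in Y_i}L_i(x,y_i)$ be finite on $X$, where each $(X,Y_i,L_i)$ satisfies {\rm(A)}. For $\alpha\in\R^k_+$, put $L_\alpha(x,y):=\sum_i\alpha_iL_i(x,y_i)$ on $X\times Y$, where $Y:=Y_1\times\dots\times Y_k$. For $\eta\in\cl f(X)$, the following are equivalent.
\begin{enumerate}[\rm(i)]
\item $\eta$ is a weak Pareto value of \eqref{VP}.
\item $\langle\alpha,\eta\rangle=\sup_{y\in Y}\inf_{x\in X}L_\alpha(x,y)$ for some $\alpha\in\R^k_+\setminus\{0\}$.
\item For some $\alpha\in\R^k_+\setminus\{0\}$, the function $L_\alpha$ has a KKT sequence at level $\langle\alpha,\eta\rangle$.
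\end{enumerate}
\end{theorem}

\begin{proof}
The set $f(X)+\R^k_+$ is convex. By separation, (i) holds if and only if $\langle\alpha,f(\cdot)\rangle\ge\langle\alpha,\eta\rangle$ on $X$ for some $\alpha\in\R^k_+\setminus\{0\}$. Since $\eta\in\cl f(X)$, this inequality is equivalent to
$$\langle\alpha,\eta\rangle=\inf_{x\in X}\langle\alpha,f(x)\rangle=\inf_{x\in X}\sup_{y\in Y}L_\alpha(x,y).$$
A finite product of convex sets without asymptotes has no asymptotes \cite[Theorem 1 and Corollary 2]{MNS}. So $(X,Y,L_\alpha)$ satisfies (A), and its upper value is less than $+\infty$. Theorem \ref{KKT} completes the proof.
\end{proof}

Finally, \cite{TBK} asks whether the Pareto solution set is closed under the hypotheses of its Theorem 4.3, which do not include convexity. The answer is negative.

\begin{example}
Let $X=\Omega=[0,\infty)$, with no functional constraints, and let $f_1(x)=x$. Let $f_2\colon\R\to\R$ be the continuous function that interpolates $(0,2)$, $(1,1)$, $(2,2)$, $(4,0)$ linearly and has slope $1$ outside $[0,4]$. Both functions are Lipschitz. In the notation of \cite{TBK},
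$$0\notin\co\{\partial f_1(\infty),\partial f_2(\infty)\}+N_\Omega(\infty)=\{1\}.$$
A point $x\ge0$ is a Pareto solution exactly when $f_2(x')>f_2(x)$ for all $x'\in[0,x)$. So the Pareto solution set is $[0,1]\cup(3,4]$. It is nonempty and bounded, but not closed.
\end{example}

\section{Conclusions}\label{S6}

The duality alternative of linear programming holds for all piecewise polynomial saddle functions on convex sets without asymptotes. For this class the optimal value is characterized by KKT conditions at infinity, with no constraint qualification and no Lipschitz assumption. Unlike the necessary conditions of \cite{TBK}, these results rely on convexity. We do not know whether the assumption $v^+<+\infty$ can be removed from Theorem \ref{KKT}(iv), or whether Theorems \ref{main} and \ref{analytic} have a natural common generalization.

\end{document}
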